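# Minimax Sequential Testing for Poisson Processes without Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson or compound Poisson process is watched in continuous time in order to decide between two simple hypotheses with intensities $\lambda_0<\lambda_1$. No prior is available and no randomization is allowed. For all error costs, we find a test that minimizes the worst-case sum of the expected waiting time and the expected cost of error. This test need not be a sequential probability ratio test. It may accept the larger intensity when no jump has occurred, and even accept the smaller one when a jump occurs. The same method solves the minimax stopping problem of Mei and Wang without assuming a saddle point. We also prove that forbidding randomization raises the minimax risk by less than $1/(\lambda_0+\lambda_1)$, and that the numerator $1$ is best possible.

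**MSC codes.** Primary: 62L10, 62C20. Secondary: 60G40.

## 1. Introduction

Consider a Poisson process whose intensity is one of two known numbers $\lambda_0<\lambda_1$. An observer pays for the time spent watching it, and pays a penalty for naming the wrong intensity. Given a prior, the best rule is a sequential probability ratio test (SPRT). This problem goes back to Dvoretzky, Kiefer and Wolfowitz [5]. Its explicit Bayesian solution is due to Peskir and Shiryaev [9], and Dayanik and Sezer [4] extended it to compound Poisson processes.

Without a prior, one can minimize the worst-case risk. Ernst and Mei [7] did so for diffusions, and Mei and Wang [8] for the Poisson process. The latter work is the closest to ours. It shows that stopping at once is optimal when the error costs are small. For larger costs it characterizes the saddle points, each consisting of a prior and a stopping time, and proves that one exists if a certain constant $\gamma^*$ is negative. It does not determine the minimax rule in the absence of a saddle point.

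In the formulation of [8] the stopping time is free of the prior, but the terminal decision still uses it. This suggests the question of the present paper. *What is the minimax test when both the stopping time and the decision must be computed from the observed path alone, and how much does the observer lose by having no coin to toss?*

Mixing an SPRT with a decision made before sampling is a classical device; see Burkholder and Wijsman [2]. So is the idea of Dvoretzky, Wald and Wolfowitz [6] that nonatomic observations can replace a coin. For a class of robust stopping problems, Belomestny and Krätschmer [1] prove a minimax equality without randomization when $\mathcal F_t$ is atomless for every $t>0$. These results do not answer our question, because the event that no jump has yet occurred is an atom at every time. The time of the first jump can serve as a coin, but the observer must pay to wait for it.

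We obtain three results, all valid for compound Poisson processes. First, Theorem 4.2 shows that one of four specified tests is always minimax. It also solves the problem of [8] for all parameters. Second, Theorem 5.2 bounds the loss from not randomizing by $1/(\lambda_0+\lambda_1)$, whatever the costs and the jump laws. Third, Proposition 6.1 shows that for every pair of hypotheses there are costs at which every minimax test accepts $\lambda_1$ after seeing no jump. The same phenomenon occurs in the formulation of [8]. To our knowledge, these results are new even for the simple Poisson process.

Section 2 states the problems, and Section 3 recalls the Bayesian solution and develops the tools. Section 4 finds the minimax tests, and Section 5 bounds the loss. Section 6 shows that the unusual tests are needed. Section 7 solves an example in closed form, and Section 8 concludes.

## 2. Formulation

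**1.** Under $\mathsf P_i$, $i=0,1$, the coordinate process on the space of step paths is compound Poisson with intensity $\lambda_i$ and jump law $\nu_i$. This is hypothesis $H_i$. We assume that $0<\lambda_0<\lambda_1$ and that $\nu_0,\nu_1$ are equivalent laws on $\mathbb R^k\setminus\{0\}$. The simple Poisson process corresponds to $\nu_0=\nu_1=\delta_1$.

Let $(\mathcal F_t)$ be the natural filtration, and let $(\sigma_n,Y_n)$ be the jump times and sizes. Put
$$\mu=\lambda_1-\lambda_0,\qquad Z_n=\frac{\lambda_1}{\lambda_0}\frac{d\nu_1}{d\nu_0}(Y_n),\qquad L_t=e^{-\mu t}\prod_{\sigma_n\le t}Z_n .$$
Then $L$ is the likelihood ratio process. We write $\sigma=\sigma_1$ and $Z=Z_1$. For measurable $f\ge0$,
$$\lambda_1\mathsf E_1f(Y_1)=\lambda_0\mathsf E_0[Zf(Y_1)].\tag{2.1}$$

**2.** A *test* is a pair $(\tau,d)$, where $\tau$ is a stopping time, finite almost surely under both hypotheses, and $d\in\{0,1\}$ is $\mathcal F_\tau$-measurable. In a *relaxed test*, $d$ takes values in $[0,1]$ and is read as the probability of accepting $H_1$. For costs $a,b>0$, the risks are
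$$R_0=\mathsf E_0[\tau+bd],\qquad R_1=\mathsf E_1[\tau+a(1-d)].$$
For prior odds $\psi$ on $H_1$, the Bayes risk is $J(\psi;\tau,d)=(R_0+\psi R_1)/(1+\psi)$. Its minimum over $d$, relaxed or not, is
$$\bar J(\psi;\tau)=\frac{\mathsf E_0\tau+\psi\mathsf E_1\tau+\mathsf E_0[(a\psi L_\tau)\wedge b]}{1+\psi}.$$

**3.** We study two problems. The first is the problem without randomization, and the second is Problem MinimaxST of [8].

**Problem (N).** Find a test attaining
$$V=\inf_{(\tau,d)}\sup_{\psi>0}J(\psi;\tau,d)=\inf_{(\tau,d)}\max(R_0,R_1).$$

**Problem (S).** Find a stopping time attaining
$$\bar V=\inf_\tau\sup_{\psi>0}\bar J(\psi;\tau).$$

With $\underline V=\sup_\psi\inf_\tau\bar J(\psi;\tau)$, we have $\underline V\le\bar V\le V$. No random mixture of tests has maximal risk below $\underline V$. We will see in Section 5 that one coin toss at time zero suffices to attain $\underline V$. Thus $V-\underline V$ is the price of not randomizing.

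**4.** Fix $\tau$ with finite mean under both hypotheses. The risk pairs of the relaxed tests $(\tau,d)$ form a convex set, which is compact by weak* compactness in $L^\infty(\mathcal F_\tau,\mathsf P_0+\mathsf P_1)$. The minimax theorem for bilinear functions gives
$$\sup_{\psi>0}\bar J(\psi;\tau)=\min_{d\ \mathrm{relaxed}}\max(R_0,R_1).\tag{2.2}$$
Both sides are infinite if one of the means is infinite. Hence Problem (S) is the minimax problem over relaxed tests.

## 3. Bayesian testing and auxiliary results

For $\psi\ge0$, let $U(\psi)=\inf(R_0+\psi R_1)$. The infimum is the same over tests and over relaxed tests. The function $U$ is concave and nondecreasing, and $0\le U(\psi)\le(a\psi)\wedge b$. We use the following known result.

**Theorem 3.1** ([9] for the simple process, [4] in general). *There are constants $0<\alpha^*\le b/a\le\beta^*<\infty$ such that $U(\psi)=a\psi$ exactly when $\psi\le\alpha^*$, and $U(\psi)=b$ exactly when $\psi\ge\beta^*$. The value $U(\psi)$ is attained by the test $S(\psi)$ that stops at*
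$$\tau=\inf\{t\ge0:\psi L_t\notin(\alpha^*,\beta^*)\}$$
*and accepts $H_1$ if and only if $\psi L_\tau\ge\beta^*$.*

It follows that either $\alpha^*=b/a=\beta^*$ or $\alpha^*<b/a<\beta^*$.

Let $S(\infty)$ accept $H_1$ at once, and write $\rho_i(\psi)$ for the risks of $S(\psi)$. Comparing the optimality of two such tests shows that $\rho_0$ is nondecreasing and $\rho_1$ is nonincreasing. Define
$$\kappa_i(x)=1+\lambda_i\mathsf E_i\rho_i(xZ),\qquad G(x)=1+x+\lambda_0\mathsf E_0U(xZ).$$
The functions $\kappa_i$ are bounded and monotone on $[0,\infty]$, and continuous at $0$ and $\infty$. The function $G$ is concave, Lipschitz and strictly increasing, and
$$G(0)=1,\qquad 1+x\le G(x)\le1+x+\lambda_0b.\tag{3.1}$$
By (2.1), $G(y)\le\kappa_0(x)+y\kappa_1(x)$, with equality at $y=x$. Therefore
$$G(x)=\kappa_0(x)+x\kappa_1(x),\qquad G'=\kappa_1\ \text{a.e.}\tag{3.2}$$

As in [4], we decompose a rule at the first jump. Since $\{\sigma>t\}$ is an atom of $\mathcal F_t$, each relaxed test has a deterministic *deadline* $T\in[0,\infty]$ and *verdict* $q\in[0,1]$ such that
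$$\tau\wedge\sigma=T\wedge\sigma,\qquad d=q\ \text{ on }\{\sigma>T\}.$$
For a test, $q\in\{0,1\}$. When $T=\infty$ the verdict is irrelevant.

For $\psi\in[0,\infty]$, let $\Delta(T,q,\psi)$ be the following rule. If no jump occurs by time $T$, stop with $d=q$. Otherwise apply $S(\psi L_\sigma)$ to the observations after $\sigma$. Its risks are
$$\begin{aligned}R_0(T,q,\psi)&=\int_0^Te^{-\lambda_0s}\kappa_0(\psi e^{-\mu s})\,ds+bq\,e^{-\lambda_0T},\\ R_1(T,q,\psi)&=\int_0^Te^{-\lambda_1s}\kappa_1(\psi e^{-\mu s})\,ds+a(1-q)\,e^{-\lambda_1T}.\end{aligned}\tag{3.3}$$
A monotone function has at most countably many discontinuities. So by dominated convergence, both risks are continuous on $[0,\infty]\times[0,1]\times[0,\infty]$.

Throughout, $\pi=\psi/(1+\psi)\in[0,1]$. Put
$$w(T,q,\pi)=(1-\pi)R_0(T,q,\psi)+\pi R_1(T,q,\psi),\qquad m(T,q)=\max_{0\le\pi\le1}w(T,q,\pi).$$
Both functions are continuous. For $\psi<\infty$, (3.2) gives
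$$(1+\psi)w=\int_0^Te^{-\lambda_0s}G(\psi e^{-\mu s})\,ds+bq\,e^{-\lambda_0T}+a(1-q)\psi e^{-\lambda_1T}.\tag{3.4}$$
At the endpoints,
$$\begin{aligned}w(T,q,0)&=(1-e^{-\lambda_0T})/\lambda_0+bq\,e^{-\lambda_0T},\\ w(T,q,1)&=(1-e^{-\lambda_1T})/\lambda_1+a(1-q)e^{-\lambda_1T}.\end{aligned}\tag{3.5}$$

The first lemma shows that a saddle point always exists once the deadline and the verdict are fixed.

**Lemma 3.2.** *Among relaxed tests with deadline $T$ and verdict $q$, the least maximal risk is $m(T,q)$. It is attained by $\Delta(T,q,\psi)$ whenever $\pi$ maximizes $w(T,q,\cdot)$. If this $\pi$ lies in $(0,1)$, the two risks are equal.*

*Proof.* Take any such relaxed test. Given a first jump of size $y$ at time $s\le T$, what remains is a relaxed test based on a fresh copy of the process. Call its risks $\tilde R_i(s,y)$. By (2.1), $R_0+\psi R_1$ equals the right side of (3.4) with $G(\psi e^{-\mu s})$ replaced by
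$$1+\psi e^{-\mu s}+\lambda_0\mathsf E_0\big[\tilde R_0(s,Y_1)+\psi e^{-\mu s}Z\tilde R_1(s,Y_1)\big].$$
This is at least $G(\psi e^{-\mu s})$. Hence $(1-\pi)R_0+\pi R_1\ge w(T,q,\pi)$ for $\pi<1$, and so $\max(R_0,R_1)\ge m(T,q)$.

Apply the same inequality to the rules $\Delta(T,q,\psi)$. It shows that $w(T,q,\cdot)$ is concave, with supergradient $R_1(T,q,\psi)-R_0(T,q,\psi)$ at $\pi$. This supergradient is continuous, so it is the derivative. At an interior maximizer it vanishes. At a maximizer $\pi=0$ it is nonpositive, and at a maximizer $\pi=1$ it is nonnegative. In each case $\max(R_0,R_1)=w(T,q,\pi)$. ∎

Write $m_\infty=m(\infty,q)$, which does not depend on $q$.

**Lemma 3.3.** *We have $V<m_\infty$.*

*Proof.* Since $\kappa_i\ge1$, (3.3) gives
$$w(T,0,\pi)\le w(\infty,0,\pi)-(1-\pi)e^{-\lambda_0T}/\lambda_0+ae^{-\lambda_1T}.$$
By (3.5), $w(\infty,0,1)=1/\lambda_1<1/\lambda_0\le m_\infty$. So there is $\varepsilon>0$ with $w(\infty,0,\pi)\le m_\infty-\varepsilon$ for $\pi\ge1-\varepsilon$. Choose $T$ so large that $ae^{-\lambda_1T}<\varepsilon\min(1,e^{-\lambda_0T}/\lambda_0)$. Then $w(T,0,\pi)<m_\infty$ for every $\pi$, and $V\le m(T,0)<m_\infty$. ∎

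Next we vary the deadline and the verdict. Define
$$K_q(x)=G(x)-\lambda_0bq-\lambda_1a(1-q)x.$$
With $x=\psi e^{-\mu T}$, differentiation of (3.4) yields
$$(1+\psi)\partial_Tw=e^{-\lambda_0T}K_q(x),\qquad(1+\psi)\partial_qw=e^{-\lambda_0T}(b-ax).\tag{3.6}$$
By (3.1), both derivatives extend continuously to $\pi=1$, where they agree with the derivatives of (3.5).

Call $(x,q)\in(0,\infty)\times[0,1]$ a *stationary pair* if $K_q(x)=0$. For such a pair and $t\ge0$, put
$$\psi_t=xe^{\mu t},\qquad R_i(t)=R_i(t,q,\psi_t),$$
$$h(t)=R_1(t)-R_0(t),\qquad F(t)=\frac{R_0(t)+\psi_tR_1(t)}{1+\psi_t}.$$

**Proposition 3.4.** *Let $(x,q)$ be a stationary pair.*

*(1) The following identities hold, the first for all $t$ and the second for almost all $t$:*
$$G(\psi_t)=\lambda_0R_0(t)+\lambda_1\psi_tR_1(t),\qquad F'(t)=\frac{\mu\psi_t}{(1+\psi_t)^2}\,h(t).\tag{3.7}$$

*(2) The function $h$ is quasi-concave and has a negative limit at infinity. If $q=0$, it is strictly decreasing and has exactly one zero.*

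*(3) If $s<t$ are zeros of $h$, then $F(s)\le F(t)$. Equality implies $F(t)\ge m_\infty$.*

*Proof.* (1) By (3.3),
$$e^{\lambda_it}R_i(t)=R_i(0)+\int_0^te^{\lambda_iu}\kappa_i(\psi_u)\,du.\tag{3.8}$$
Thus $R_i$ is locally Lipschitz, and $R_i'=\kappa_i(\psi_t)-\lambda_iR_i$ almost everywhere. Let $N(t)=G(\psi_t)-\lambda_0R_0(t)-\lambda_1\psi_tR_1(t)$. By (3.2), almost everywhere we have $N=R_0'+\psi_tR_1'$ and
$$N'=\mu\psi_t\big(\kappa_1(\psi_t)-\lambda_1R_1\big)-\lambda_0R_0'-\lambda_1\psi_tR_1'=-\lambda_0N.$$
Since $N(0)=K_q(x)=0$, we get $N\equiv0$. This proves the first identity. It also gives $R_0'+\psi_tR_1'=0$, which implies the second.

(2) We now have $h'=(1+\psi_t)R_1'$. By (3.8), almost everywhere
$$e^{\lambda_1t}R_1'(t)=\kappa_1(\psi_t)-\lambda_1a(1-q)-\lambda_1\int_0^te^{\lambda_1u}\big[\kappa_1(\psi_u)-\kappa_1(\psi_t)\big]du.$$
The right side is nonincreasing in $t$, because $\kappa_1$ is nonincreasing. So $h'$ can change sign only from positive to negative, and $h$ is quasi-concave. Also by (3.8), $h(t)\to1/\lambda_1-1/\lambda_0-b<0$.

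If $q=0$, the right side at $t=0$ equals $\kappa_1(x)-\lambda_1a$. By stationarity and (3.2), this is $-\kappa_0(x)/x<0$. Hence $h$ decreases strictly from $h(0)=a$.

(3) Quasi-concavity gives $h\ge0$ on $[s,t]$, so $F(s)\le F(t)$ by (3.7). If equality holds, then $h=0$ on $[s,t]$, and both risks equal a constant $v$ there. By (3.7), $G(y)=v(\lambda_0+\lambda_1y)$ on a nondegenerate interval. Concavity then gives $G(y)\le v(\lambda_0+\lambda_1y)$ for all $y\ge0$. Inserting this in (3.4) with $T=\infty$ yields $m_\infty\le v$. ∎

The function $K_0$ is concave with $K_0(0)=1$. By (3.1), it has a zero if and only if $\lambda_1a>1$. That zero is unique, and we call it $x_0$. The function $K_1$ is strictly increasing. It has a positive zero $x_1$ if and only if $\lambda_0b>1$. Thus
$$G(x_0)=\lambda_1ax_0,\qquad G(x_1)=\lambda_0b.\tag{3.9}$$

**Lemma 3.5.** *If $\alpha^*=\beta^*$, then $\mu\le1/a+1/b$. If $\alpha^*<\beta^*$, then $x_0$ exists and equals $\alpha^*$, and $\Delta(t,0,\alpha^*e^{\mu t})$ is Bayes for the odds $\alpha^*e^{\mu t}$ whenever*
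$$0\le t\le t^*:=\mu^{-1}\log(\beta^*/\alpha^*).$$

*Proof.* In the first case, $T=0$ minimizes $w(\cdot,0,\pi)$ at $\psi=b/a$. By (3.6) and (3.1), $0\le K_0(b/a)\le1+b/a-\mu b$.

In the second case, let $0<t<t^*$ and $\psi=\alpha^*e^{\mu t}$. Then $S(\psi)=\Delta(t,0,\psi)$. Hence $t$ minimizes $w(\cdot,0,\pi)$, and $K_0(\alpha^*)=0$. The Bayes property at $t=0$ and $t=t^*$ follows by continuity. ∎

## 4. Minimax tests

We first list the candidates. Put $q_0=0$ and $q_1=1$, so that $(x_0,q_0)$ and $(x_1,q_1)$ are stationary whenever they exist. If $\alpha^*<\beta^*$, define a third stationary pair by
$$(x_2,q_2)=\begin{cases}(x_1,1),&G(b/a)<\lambda_0b,\\[1mm] \Big(\dfrac ba,\ \dfrac{\lambda_1b-G(b/a)}{\mu b}\Big),&G(b/a)\ge\lambda_0b.\end{cases}\tag{4.1}$$
Here $0<q_2\le1$, because $b/a>x_0$ implies $K_0(b/a)<0$.

For $j=0,1,2$, let $h_j$ be the function $h$ of the pair $(x_j,q_j)$, and let $T_j$ be its first zero. Set
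$$\Delta_j=\Delta(T_j,q_j,x_je^{\mu T_j}).$$
The two risks of $\Delta_j$ are equal, and we call their common value $v_j$. We put $v_j=\infty$ if the pair or the zero does not exist.

We call $\Delta_0$ the *direct test* and $\Delta_1$ the *reversed test*. If no jump occurs before the deadline, the first accepts $H_0$ and the second accepts $H_1$.

**Lemma 4.1.** *Let $Q=\{q\}$ or $Q=[0,1]$. Suppose that $(T,q)$ minimizes $m$ over $[0,\infty]\times Q$ and that $0<T<\infty$. Then there is a maximizer $\pi$ of $w(T,q,\cdot)$ such that $\partial_Tw(T,q,\pi)=0$ and $q$ minimizes $w(T,\cdot,\pi)$ over $Q$.*

*Proof.* The maximizers form a compact interval $I$. We claim that $\nabla w=(\partial_Tw,\partial_qw)$ is affine in $\pi$ on $I$.

If $I$ is not a point, then (3.4) is affine in $\psi$ on the corresponding interval. The functions $G(\psi e^{-\mu s})$ are concave in $\psi$ and continuous in $s$. So each of them, including the one with $s=T$, is affine on that interval. By (3.6), $(1+\psi)\nabla w$ is affine in $\psi$ there. This proves the claim.

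Since $w$ and $\nabla w$ are jointly continuous, Danskin's theorem [3] shows that the derivative of $m$ in a direction $e$ is $\max_{\pi\in I}\nabla w\cdot e$. By minimality, this is nonnegative for every $e$ in the compact convex set $E=[-1,1]\times(Q-q)$. The function $\nabla w\cdot e$ is affine in each of $\pi$ and $e$. The minimax theorem therefore gives a single $\pi\in I$ with $\nabla w\cdot e\ge0$ for all $e\in E$. As $w$ is affine in $q$, both conclusions follow. ∎

We now treat the two problems in turn.

**(1) Problem (N).** By Lemma 3.2, $V$ is the minimum of $m$ on the compact set $[0,\infty]\times\{0,1\}$, and a minimax test exists. The immediate decisions give $V\le a\wedge b$.

Suppose that $V<a\wedge b$, and let $(T,q)$ be the deadline and verdict of any minimax test. Then $T>0$, and $T<\infty$ by Lemma 3.3. Take $\pi$ from Lemma 4.1 with $Q=\{q\}$.

If $\pi=0$, then (3.5) and $\partial_Tw=0$ give $\lambda_0bq=1$, so that $q=1$ and $V=b$. In the same way, $\pi=1$ gives $q=0$ and $V=a$. Both are excluded, so $0<\pi<1$.

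Put $j=q$. By (3.6), $\psi e^{-\mu T}=x_j$. By Lemma 3.2, $h_j(T)=0$ and $F(T)=V$. Hence $T_j\le T$, and Proposition 3.4(3) gives $v_j\le V$. Since $\Delta_j$ is a test, $v_j=V$. If $T_j<T$, the equality case of that proposition would give $V\ge m_\infty$, contrary to Lemma 3.3. Thus $T=T_j$.

**(2) Problem (S).** By (2.2) and Lemma 3.2, $\bar V$ is the minimum of $m$ on $[0,\infty]\times[0,1]$, and it is attained. Stopping at once gives $\bar V\le ab/(a+b)$. If $\alpha^*=\beta^*$, then
$$\underline V\ge\frac{U(b/a)}{1+b/a}=\frac{ab}{a+b},$$
so $\underline V=\bar V=ab/(a+b)$.

Suppose now that $\bar V<ab/(a+b)$, and let $(T,q)$ belong to any optimal relaxed test. Again $0<T<\infty$. Take $\pi$ from Lemma 4.1 with $Q=[0,1]$. By (3.5), $\pi=0$ would force $q=0$, and $\pi=1$ would force $q=1$. In either case $\partial_Tw>0$, which is impossible.

So $0<\pi<1$, and $(x,q)$ is stationary for $x=\psi e^{-\mu T}$. By (3.6), there are three possibilities.

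- If $x<b/a$, then $q=0$ and $x=x_0$.
- If $x>b/a$, then $q=1$ and $x=x_1$, so that $G(b/a)<\lambda_0b$.
- If $x=b/a$, then $q=(\lambda_1b-G(b/a))/(\mu b)$, and $q\le1$ gives $G(b/a)\ge\lambda_0b$.

Thus $(x,q)=(x_j,q_j)$ for $j=0$ or $j=2$. The last paragraph of (1), applied to relaxed tests, gives $v_j=\bar V$ and $T=T_j$.

We have proved the first main result.

**Theorem 4.2.** *Let $a,b>0$.*

*(1) The value of Problem (N) is*
$$V=\min\{a,\ b,\ v_0,\ v_1\}.$$
*According to which term is smallest, it is attained by accepting $H_0$ at once, by accepting $H_1$ at once, by $\Delta_0$, or by $\Delta_1$. If $V<a\wedge b$, every minimax test has deadline $T_j$ and verdict $j$ for some $j\in\{0,1\}$ with $v_j=V$.*

*(2) If $\alpha^*=\beta^*$, then $\tau=0$ solves Problem (S). Otherwise*
$$\bar V=\min\Big\{\frac{ab}{a+b},\ v_0,\ v_2\Big\},$$
*attained respectively by $\tau=0$ or by the stopping time of $\Delta_0$ or $\Delta_2$. If $\bar V<ab/(a+b)$, every optimal relaxed test has deadline $T_j$ and verdict $q_j$ for some $j\in\{0,2\}$ with $v_j=\bar V$.*

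**Remark 4.3.** If $\alpha^*<\beta^*$ and $T_0<t^*$, the direct test is a Bayes SPRT. For the simple Poisson process, this is the saddle point found in [8]. The reversed test is of a different nature. Since $K_1$ is increasing, (3.6) shows that $T_1$ *maximizes* $w(\cdot,1,\pi)$ at the odds $x_1e^{\mu T_1}$. So the minimax deadline is the worst one for the prior that the test itself uses.

The theorem gives a numerical procedure that needs only one Bayesian solution. Compute $U$, and hence $G$ and $\kappa_i$. Find the pairs $(x_j,q_j)$ from (3.9) and (4.1). Integrate (3.8) until the two risks first meet, and compare the resulting values.

## 5. The price of not randomizing

A coin lets the observer mix a test $\Theta$ with immediate acceptance of $H_1$. The first jump can imitate the coin in two ways: run $\Theta$ if the jump is late, or run $\Theta$ if it is early. The next lemma shows that one of the two is always cheap.

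**Lemma 5.1.** *Let $\Theta$ be a test with risks $(R_0,R_1)=(b-D,A)$, where $A,D>0$, $A>b-D$ and $\mu\le1/A+1/D$. Then*
$$V<\frac{bA}{A+D}+\frac1{\lambda_0+\lambda_1}.$$

*Proof.* Rescale time and costs so that $\lambda_0=1$ and $\lambda_1=r>1$. Put
$$g=\frac1{1+r},\qquad B=rA,\qquad\eta=\frac b{A+D}\in(0,1),\qquad v=\eta A=b-\eta D.$$
Note that $rg=1-g$ and $g<1/2$. We seek a test with both risks below $v+g$.

If $\eta D<g$, accept $H_1$ at once. If $(1-\eta)A<g$, use $\Theta$. So we may assume
$$\eta D\ge g,\qquad(1-\eta)A\ge g.\tag{5.1}$$
Since $D\le b$, we also have
$$\eta B\ge r(1-\eta)D.\tag{5.2}$$
If $\eta>g$, then (5.1) gives $B>1$. If $\eta\le g$, then (5.1) and (5.2) give $B>D\ge1$.

*The first test.* Wait until time $-\log z$. Accept $H_1$ if a jump occurs before then, and otherwise start $\Theta$ afresh. The risks satisfy
$$R_0-v=1-z-D(z-\eta),\qquad r(R_1-v)=1-z^r+B(z^r-\eta).$$
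Fix
$$z=\frac{1-g+\eta D}{1+D}\in(0,1),$$
so that $R_0=v+g$. A small increase in $z$ lowers $R_0$. It therefore suffices that $R_1<v+g$ at this $z$, that is,
$$B(\eta-z^r)>g-z^r.\tag{5.3}$$
If $\eta<1-g$, then $z$ is decreasing in $D$, and (5.1) gives
$$\eta<z\le\frac{\eta}{\eta+g}.\tag{5.4}$$

*Case 1: $\eta\ge g$.* If $\eta\ge1-g$, then $z\le\eta$. Otherwise (5.4) and Bernoulli's inequality give $z^{-r}>1+(1-g)/\eta\ge1/\eta$. In both situations $z^r<\eta$. As $B>1$, (5.3) follows.

*Case 2: $\eta<g$ and $r\ge2$.* With $u=\eta/g<1$, (5.4) gives
$$z^r\le u\cdot\frac u{(1+u)^2}\Big(\frac u{1+u}\Big)^{r-2}\le u2^{-r}=\eta(1+r)2^{-r}\le\frac{3\eta}4.$$
Here $g\le1/3$, and (5.2) gives $\eta B>4/3$. Hence $B(\eta-z^r)>1/3\ge g$, and (5.3) holds.

*Case 3: $\eta<g$ and $1<r<2$.* Now $B>D>1$. Put
$$\varepsilon=r-1,\qquad s=1-g-\eta,\qquad t=g-\eta,\qquad\phi(u)=u-u^r.$$
Then $s-t=\varepsilon g$ and $z=\eta+s/(D+1)$. Condition (5.3) becomes
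$$\phi(z)>\frac s{D+1}+\frac t{B-1}.\tag{5.5}$$

*The second test.* Wait until time $-\log y$. Start $\Theta$ afresh at the first jump if it occurs before then, and otherwise accept $H_1$. The risks satisfy
$$R_0-v=\eta D-(1-y)(D-1),\qquad r(R_1-v)=(1-y^r)(B+1)-\eta B.$$
Fix $y$ by
$$1-y=\frac{\eta D-g}{D-1}=\eta-\frac t{D-1}\in[0,\eta),$$
so that $R_0=v+g$. A small decrease in $y$ lowers $R_0$. So it again suffices that $R_1<v+g$, which reads
$$\phi(y)<\frac t{D-1}+\frac s{B+1}.\tag{5.6}$$

Suppose that both (5.5) and (5.6) fail. By (5.4), $1-y<z<1/2$. Hence $y>z$ and $y(1-y)\le z(1-z)$. Moreover,
$$\phi(u)=u(1-u)\,\frac{1-u^\varepsilon}{1-u},$$
and the last factor is decreasing because $u^\varepsilon$ is concave. Therefore $\phi(y)\le\phi(z)$.

It follows that the right side of (5.6) is at most that of (5.5). Since $B>D$, this simplifies to
$$t(D+1)(B+1)\le s(D-1)(B-1).$$
Using $s-t=\varepsilon g$, we obtain
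$$\frac s{D+1}\le\frac{\varepsilon g(B+1)}{2(B+D)},\qquad\frac t{B-1}\le\frac{\varepsilon g(D-1)}{2(B+D)}.\tag{5.7}$$
Adding these and using the failure of (5.5) gives
$$\phi(z)\le\frac{\varepsilon g}2=\frac{\varepsilon}{2(2+\varepsilon)}.\tag{5.8}$$

The hypothesis $\varepsilon\le r/B+1/D$ says that $\varepsilon BD\le B+rD$. Together with $D<B$, it gives $\varepsilon D(B+1)\le r(B+D)$. By (5.7),
$$1-g-z=\frac{sD}{D+1}\le\frac{rg}2=\frac{1-g}2.$$
Thus $1/4<z<1/2$. The function $\phi$ is concave, and $\phi(1/4)=\tfrac12(1+2^{-\varepsilon})\phi(1/2)\le\phi(1/2)$. So $\phi(z)\ge\phi(1/4)$.

Finally, $\log\frac{2+\varepsilon}{2-\varepsilon}$ is convex in $\varepsilon\in[0,1]$ and vanishes at $0$. It is therefore at most $\varepsilon\log3<\varepsilon\log4$. Consequently
$$\phi(z)\ge\frac{1-4^{-\varepsilon}}4>\frac14\Big(1-\frac{2-\varepsilon}{2+\varepsilon}\Big)=\frac{\varepsilon}{2(2+\varepsilon)}.$$
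This contradicts (5.8), so one of the two tests succeeds. ∎

It remains to choose $\Theta$. If $\alpha^*=\beta^*$, let $\Theta$ accept $H_0$ at once. Otherwise let $\Theta=\Delta(t^*,0,\beta^*)$. Write its risks as $(b-D,A)$. Clearly $A>0$. In both cases $\Theta$ is Bayes for $\beta^*$, so $D=\beta^*A$.

In the first case $(A,D)=(a,b)$, and Lemma 3.5 gives $\mu\le1/A+1/D$. In the second case, (3.7) at $t^*$ and (3.1) give
$$\mu D=G(\beta^*)-\lambda_0b\le1+\beta^*.\tag{5.9}$$
Dividing by $D$ yields the same inequality.

Suppose that $A\le b-D$. Then we are in the second case, and $T_0\le t^*$ by Proposition 3.4(2). So $\Delta_0$ is a Bayes test with equal risks, and $V=\underline V$.

Suppose instead that $A>b-D$. Run $\Theta$ with probability $b/(A+D)$, and otherwise accept $H_1$ at once. Both risks of this mixture equal $bA/(A+D)=U(\beta^*)/(1+\beta^*)$. Hence
$$\underline V=\frac{bA}{A+D}=\frac b{1+\beta^*},\tag{5.10}$$
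and Lemma 5.1 applies.

For a bound in the other direction, take $a=b=1/\lambda_1$. Neither $x_0$ nor $x_1$ exists, so $V=1/\lambda_1$ by Theorem 4.2. Lemma 3.5 gives $\alpha^*=\beta^*$, so $\underline V=1/(2\lambda_1)$. This completes the proof of the second main result.

**Theorem 5.2.** *For all $a,b>0$, the minimax risk with randomization is $\underline V$, and*
$$0\le\bar V-\underline V\le V-\underline V<\frac1{\lambda_0+\lambda_1}.$$
*For $a=b=1/\lambda_1$ we have $V-\underline V=1/(2\lambda_1)$. Hence the bound on $V-\underline V$ is optimal within a factor of two for every pair of hypotheses. Letting $\lambda_1/\lambda_0\downarrow1$ shows that its numerator cannot be replaced by any smaller constant.*

## 6. Occurrence of the reversed test

In this section the two hypotheses are fixed and the costs vary. We show that $\Delta_1$, and both forms of $\Delta_2$ in (4.1), are needed in Theorem 4.2.

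**Proposition 6.1.**

*(1) Let $b>1/\lambda_0$. For all sufficiently large $a$, we have $V=v_1$, and every minimax test accepts $H_1$ if no jump occurs by time $T_1>0$.*

*(2) There is $b_0$ such that, for each $b\ge b_0$ and all sufficiently large $a$, we have $\bar V=V=v_1<ab/(a+b)$. For the simple Poisson process, no solution of Problem (S) is then the exit time of $L$ from an interval.*

*(3) For all sufficiently large $a$, there is $b$ such that $0<q_2<1$ and $\bar V=v_2<V$.*

*Proof.* We first claim that for each $\bar b<\infty$ there is $a_0$ such that
$$v_0>b\quad\text{whenever }a\ge a_0\text{ and }b\le\bar b.\tag{6.1}$$
Let $a\ge2\bar b$, and suppose that a test with deadline $T$ and verdict $0$ has both risks at most $b$. From $R_1\le b$ we get $e^{-\lambda_1T}\le1/2$. Hence
$$\mathsf E_0\tau\ge\int_0^Te^{-\lambda_0s}ds\ge\frac1{2\lambda_1}.$$
From $R_0\le b$ we get $\mathsf E_0\tau\le\bar b\,\mathsf P_0(d=0)$. Markov's inequality then gives
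$$\mathsf P_0(d=0,\ \tau\le2\bar b)\ge\tfrac12\mathsf P_0(d=0)\ge\frac1{4\lambda_1\bar b}.$$
The two measures are equivalent on $\mathcal F_{2\bar b}$. So this event has $\mathsf P_1$-probability at least some $c>0$ that depends only on $\bar b$ and the hypotheses. Thus $ac\le R_1\le\bar b$, which proves (6.1).

(1) Wait until a time $T>0$, accept $H_0$ at a jump, and accept $H_1$ if there is none. Then
$$R_0=b-(b-1/\lambda_0)(1-e^{-\lambda_0T})<b,$$
and $R_1\to0$ as $T\downarrow0$. Hence $V<b$. Now apply (6.1) and Theorem 4.2(1).

(2) By the law of large numbers, there is a test of fixed duration $n$ with both error probabilities at most $\lambda_0/(8\lambda_1)$. Let $c_i$ be its risk under $H_i$ plus $1/\lambda_i$, and put $b_0=4(n+1/\lambda_0)$. For $b\ge b_0$ and large $a>b$,
$$c_0<b/2,\qquad c_1<a\lambda_0/(2\lambda_1).$$
Bounding $U$ by means of this test gives $G(b/a)\le\lambda_0c_0+\lambda_1c_1b/a<\lambda_0b$. Hence $x_1>b/a$ and $\Delta_2=\Delta_1$.

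Choose $T$ with $1-e^{-\lambda_0T}=2b/(a+b)$. Start the test above at the first jump if that jump comes by time $T$, and otherwise accept $H_1$. Then
$$R_0=b-\frac{2b}{a+b}(b-c_0)<\frac{ab}{a+b},\qquad R_1\le\frac{\lambda_1}{\lambda_0}\,\frac{2b}{a+b}\,c_1<\frac{ab}{a+b}.$$
By (6.1) and Theorem 4.2, $\bar V=V=v_1<ab/(a+b)$, and every solution of Problem (S) has deadline $T_1$.

For the simple process, suppose that a solution $\tau$ is the exit time of $L$ from an interval. The lower endpoint must be $e^{-\mu T_1}$. Put $\psi=x_1e^{\mu T_1}$. Since $L$ has no downward jumps, $\psi L_\tau\ge x_1>b/a$. Therefore
$$(1+\psi)\bar J(\psi;\tau)\ge\mathsf E_0(T_1\wedge\sigma)+\psi\mathsf E_1(T_1\wedge\sigma)+b>(1+\psi)v_1.$$
The last step uses (3.4) and the upper bound in (3.1), which is strict near $x_1$. This contradicts optimality.

(3) Take $a$ so large that (6.1) holds with $\bar b=b_0$ and the estimates in (2) hold at $b=b_0$. The function $U$ is Lipschitz in $b$ as well as in $\psi$, so $G(b/a)-\lambda_0b$ is continuous in $b$. It is positive at $b=1/\lambda_0$ and negative at $b=b_0$. Let $b_1$ be its first zero in between.

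At $b=b_1$ we have $x_1=b/a$, and $V=v_1$ by the proof of (1). For the pair $(x_1,1)$, we have $F(0)=ab/(a+b)$ and $h_1<0$ on $[0,T_1)$. So (3.7) gives $V<ab/(a+b)$. The same test shows that this inequality persists for $b$ slightly below $b_1$.

For such $b$, (4.1) gives $0<q_2<1$. By (6.1) and Theorem 4.2(2), $\bar V=v_2$ and every optimal relaxed test has verdict $q_2$. Since $V$ is attained by a test with verdict $0$ or $1$, we conclude that $\bar V<V$. ∎

The reason for (1) is simple. When $a$ is large, the observer wants to accept $H_1$ with probability close to one. Among the outcomes available after a short wait, the only likely one is that no jump has occurred.

## 7. Numerical example

Consider the simple Poisson process with
$$\lambda_0=1,\qquad\lambda_1=2,\qquad b=2,\qquad a>2.$$
Here $\mu>1/a+1/b$, so $\alpha^*<\beta^*$. Also $G(x)=1+x+U(2x)$.

*The Bayes boundaries.* Equality holds in (5.9), so $\Theta=\Delta(t^*,0,\beta^*)$ has $R_0=1-\beta^*<1$. If $\beta^*>2\alpha^*$, every first jump before time $\log2$ would lead $\Theta$ to accept $H_1$, and this would give $R_0\ge1$. Hence $\beta^*\le2\alpha^*$, and (3.9) gives $\alpha^*=3/(2a-1)$.

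*The direct test.* The rule $\Delta(t,0,\alpha^*e^t)$ therefore accepts $H_1$ at the first jump. With $z=e^{-t}$, its risks are
$$R_0=3(1-z),\qquad R_1=\tfrac12+(a-\tfrac12)z^2.\tag{7.1}$$
Equating them gives
$$e^{-T_0}=\frac5{3+\sqrt{10a+4}},\qquad v_0=3-\frac{15}{3+\sqrt{10a+4}}.$$

*The randomized value.* At $t=t^*$, (7.1) gives $3(1-\alpha^*/\beta^*)=1-\beta^*$, that is, $(1+\beta^*)^2=1+3\alpha^*$. Moreover $A=1+1/\beta^*>b-D$. By (5.10),
$$\underline V=2\sqrt{\frac{2a-1}{2a+8}}.$$

*The reversed test.* Equation (3.9) is solved by $x_1=1/(2a+1)$. As long as $e^t\le(2a+1)/(2a-1)$, we have $2x_1e^t<\alpha^*$. So the rule $\Delta(t,1,x_1e^t)$ accepts $H_0$ at the first jump. With $y=e^{-t}$, its risks are $R_0=1+y$ and $R_1=(a+\tfrac12)(1-y^2)$. Hence
$$T_1=\log\frac{2a+1}{2a-1},\qquad v_1=\frac{4a}{2a+1}<2.$$

*Problem (N).* With $u=\sqrt{10a+4}$, the inequality $v_1<v_0$ is equivalent to $(u-2)(u^2-10u-9)>0$. By Theorem 4.2, the direct test is minimax for $2<a\le a_c$, and the reversed test is minimax for $a\ge a_c$, where
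$$a_c=\tfrac{11}2+\sqrt{34}\approx11.33.$$

*Problem (S).* We have $G(2/a)=3+2/a$, so $x_2=2/a$ and $q_2=\tfrac12-\tfrac1a$. Then $h_2(0)=\tfrac a2+\tfrac2a>0$, and (3.7) gives $v_2>2a/(a+2)$. At the time when $R_0=2a/(a+2)$ in (7.1),
$$R_1-R_0=\frac{a(a^2-2a+12)}{9(a+2)^2}>0.$$
So $T_0$ comes later, and $v_0>2a/(a+2)$. Thus $\bar V=2a/(a+2)$. Stopping at once solves Problem (S), although the Bayesian continuation region is not empty.

For $a=12$ the three values are
$$\underline V\approx1.696,\qquad\bar V=\tfrac{12}7\approx1.714,\qquad V=\tfrac{48}{25}=1.92,$$
while $v_0\approx1.939$. The minimax test watches the process for at most $\log(25/23)\approx0.083$ units of time. It declares the intensity to be $1$ if it sees a jump, and $2$ if it sees none.

## 8. Concluding remarks

We have found a minimax nonrandomized test for all costs, and solved the stopping problem of [8] whether or not it has a saddle point. The worst-case price of not randomizing lies between $1/(2\lambda_1)$ and $1/(\lambda_0+\lambda_1)$. Its exact value for a fixed ratio $\lambda_1/\lambda_0$ remains open. For three or more hypotheses the decomposition at the first jump is still available, but the one-dimensional argument of Proposition 3.4 would need a replacement.
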